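\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumerate,xspace}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}[lemma]{Definition}
\newtheorem{observation}[lemma]{Observation}
\newtheorem{corollary}[lemma]{Corollary}

\newcommand{\hybrid}{\ensuremath{\mathsf{Hybrid}}\xspace}
\newcommand{\congest}{\ensuremath{\mathsf{CONGEST}}\xspace}
\newcommand{\local}{\ensuremath{\mathsf{LOCAL}}\xspace}
\newcommand{\NQ}{\mathcal{NQ}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\tOm}{\widetilde{\Omega}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\hop}{hop}
\DeclareMathOperator{\poly}{poly}

\title{The Price of Universal Optimality for Communication Problems\\ in the HYBRID Distributed Model}
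\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A distributed algorithm is \emph{universally optimal} if, on every network, it is about as fast as the best algorithm designed for that network. In the \hybrid model, which combines unlimited local with limited global communication, Chang, Hecht, Leitersdorf, and Schneider (PODC 2024) found such algorithms for several specific problems. We treat all \emph{communication problems} at once, that is, all problems whose specification does not refer to the network graph.

Every such problem has a single algorithm that is $n^{O(1/\log\log n)}$-competitive on every $n$-node graph. Here the competitor knows the graph and the number of inputs at each node, and must handle every placement of the inputs that at most doubles these numbers. The ratio is tight: for a problem with exponentially long inputs, $n^{\Omega(1/\log\log n)}$ is unavoidable even on bounded-degree trees. Without the doubling, a polynomial ratio can be unavoidable.

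If each node has at most one input and one output, both of polylogarithmic length, the competitor needs no such handicap. Whenever the best algorithm for the graph takes $T$ rounds, ours takes $T^{1+\eps}\poly\log n$ rounds, for every constant $\eps>0$. Both upper bounds hold for deterministic and for public-coin algorithms, and both use the unbounded local computation of the model. They rest on a graph parameter of $n^{o(1)}$ bits, the \emph{neighborhood signature}: networks with the same signature can simulate each other.

We also give a deterministic algorithm for unicast with arbitrary sources and targets that is universally optimal up to polylogarithmic factors.
\end{abstract}

\section{Introduction}

Nodes in many networks can talk in two ways: over fast links to nearby nodes, and over a slow shared medium to anyone. The \hybrid model of Augustine, Hinnenthal, Kuhn, Scheideler, and Schneider~\cite{AHK} describes this situation by a graph whose edges have unlimited bandwidth, together with a global network in which each node handles only polylogarithmically many bits per round.

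The power of such a network varies greatly with its graph, so a worst-case bound says little about a particular network. Garay, Kutten, and Peleg~\cite{GKP} proposed to look for the graph parameters that govern a problem on each individual network, and for \emph{universally optimal} algorithms that match them. Chang, Hecht, Leitersdorf, and Schneider~\cite{CHLS} began this program in \hybrid. Their parameter, the \emph{neighborhood quality} $\NQ_k$, is the least $t$ such that every ball of radius $t$ has at least $k/t$ nodes, capped at the diameter. They proved that broadcasting or aggregating $k$ messages takes $\widetilde\Theta(\NQ_k)$ rounds on every graph, and obtained similar results for certain unicast and approximate shortest paths problems.

They interpret $\NQ_k$ as a measure of how well nearby nodes can share a workload. This suggests a question about the model as a whole.

\begin{center}
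\begin{minipage}{0.85\textwidth}
\emph{Do the sizes of neighborhoods determine the complexity of every workload in \hybrid? Does every workload have a universally optimal algorithm?}
\end{minipage}
\end{center}

The usual method is to prove a lower bound on every graph and then match it. In this generality the method meets a barrier, as in related models~\cite{DKO,RVW}. The global network alone evaluates any bounded fan-in circuit of size $\tO(n)$ and depth $\tO(1)$ in $\tO(1)$ rounds. A superpolylogarithmic lower bound for an explicit problem with $\tO(1)$ input and output bits per node, on any graph, would therefore be a new circuit lower bound. We prove competitiveness without determining the optimum.

\subsection{Our Contribution}

A \emph{communication problem} consists of players with private inputs and a relation that their outputs must satisfy. The players are placed on the nodes, and the relation does not mention the graph. Examples are broadcast, aggregation, sorting, matrix multiplication, database joins, and problems on an input graph that is separate from the network. Problems about the network graph itself, such as its shortest paths, are not covered.

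We use three benchmarks, defined in Section~\ref{sec:problems}. In each, the competitor is designed for the graph. For $\OPT$ it also knows where every player is. For $\OPT_1$ it only knows how many players each node has. For $\OPT_2$ it must tolerate up to twice that many at each node. Table~\ref{tab:results} summarizes the results.

\paragraph{Algorithms for all communication problems.}
Every communication problem has one algorithm that runs within a factor $n^{O(1/\log\log n)}$ of $\OPT_2$ on every graph, whatever the lengths of the inputs and outputs. With at most one player per node and polylogarithmic lengths, there is an algorithm that takes $\tO(\OPT^{1+\eps})$ rounds for every constant $\eps>0$. These algorithms use unbounded local computation. The only global information about the graph that they use is a summary of how neighborhoods of different sizes are nested.

\paragraph{A matching lower bound.}
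For one problem, with exponentially long inputs, every algorithm loses a factor $n^{\Omega(1/\log\log n)}$ against $\OPT_2$ on some bounded-degree tree. Against this benchmark, the price of not knowing the graph is thus $n^{\Theta(1/\log\log n)}$. In particular, the polylogarithmic competitiveness of~\cite{CHLS} does not extend to all communication problems. Against $\OPT_1$ the loss can be polynomial.

\paragraph{Unicast with arbitrary demands.}
The unicast algorithm of~\cite{CHLS} is randomized, needs random sources or random targets, and restricts their numbers. Our tools remove these conditions and give a deterministic $\tO(1)$-competitive algorithm.

\begin{table}[h]
\centering\small
\begin{tabular}{llll}
\toprule
reference & problems & competitiveness & benchmark\\
\midrule
\cite{CHLS} & broadcast, aggregation & $\tO(1)$ & known graph\\
\cite{CHLS} & unicast, restricted random demands & $\tO(1)$ & known graph\\
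Theorem~\ref{thm:unicast} & unicast, all demands & $\tO(1)$ & known graph and demand\\
\midrule
Theorem~\ref{thm:short} & all, with $\tO(1)$ bits per node & $\tO(\OPT^{\eps})$ & $\OPT$\\
Theorem~\ref{thm:main} & all & $n^{O(1/\log\log n)}$ & $\OPT_2$\\
Theorem~\ref{thm:lower} & some & $n^{\Omega(1/\log\log n)}$ & $\OPT_2$\\
Theorem~\ref{thm:slack} & some & $\Omega(n^{1/9})$ & $\OPT_1$\\
\bottomrule
\end{tabular}
\caption{Universal optimality for communication problems in \hybrid.}
\label{tab:results}
\end{table}

\subsection{Notations}

Graphs $G=(V,E)$ are undirected and connected, and $n=|V|$ is sufficiently large. We write $\hop(u,v)$ for the distance in $G$, and $\B_r(Z)$ for the set of nodes within $r$ hops of a node or node set $Z$. The \emph{weak diameter} of $Z$ is $\max_{u,v\in Z}\hop(u,v)$. For $\mu:V\to\mathbb N$ we put $\mu(Z)=\sum_{v\in Z}\mu(v)$. Logarithms are binary unless a base is given, $[x]=\{1,\dots,x\}$, and $\tO,\tOm$ hide factors polylogarithmic in $n$.

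\subsection{Models}

In \hybrid the nodes have identifiers $1,\dots,n$. Each knows $n$, its own identifier, and those of its neighbors. Local computation is unbounded, and each synchronous round offers two modes.
\begin{description}
\item[Local communication.] A node may send a message of any length to each neighbor.
\item[Global communication.] A node may send $O(\log n)$ messages of $O(\log n)$ bits to arbitrary nodes, and may receive as many.
\end{description}
If too many global messages are addressed to a node, it receives the lexicographically smallest ones. An algorithm that tolerates adversarial drops also works under this rule. The \emph{mailbox} $(u,\tau)$ is the list of global messages that $u$ receives in round $\tau$. It has $O(\log^2n)$ bits.

Randomized algorithms use public coins. Round complexity is measured in the worst case over inputs and coins.

\begin{observation}\label{obs:cone}
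Fix an algorithm and its coins. The state of $v$ after round $\tau$ is a function of the initial states of the nodes in $\B_\tau(v)$ and of the mailboxes $(u,\tau')$ with $\tau'+\hop(u,v)\le\tau$.
\end{observation}

This follows by induction: the state of $v$ after a round depends only on its mailbox in that round and on the previous states of $v$ and its neighbors.

\subsection{Problems}\label{sec:problems}

\begin{definition}[Communication problem]
A communication problem $\Pi$ has players $1,\dots,k$, where $k\le\poly(n)$. It specifies a finite set of input vectors and, for each, a nonempty set of valid output vectors. A \emph{placement} is a map $\pi:[k]\to V$, and its \emph{load} is $\mu(v)=|\pi^{-1}(v)|$. Each node is given the names and inputs of its players and must produce their outputs.
\end{definition}

\paragraph{Universal optimality.}
An algorithm is \emph{oblivious} if it depends only on $\Pi$ and $n$. Following~\cite{HWZ,CHLS}, we compare it with algorithms that are given part of the instance in advance. That part always includes $G$ with its identifiers.

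\begin{definition}[Benchmarks]
Let $\OPT(\Pi,G,\pi)$ be the least $T\ge1$ such that an algorithm designed for $G$ and $\pi$ solves $\Pi$ in $T$ rounds. For $c\in\{1,2\}$, let $\OPT_c(\Pi,G,\mu)$ be the least $T\ge1$ such that an algorithm designed for $G$ and $\mu$ solves $\Pi$ in $T$ rounds under every placement with at most $c\mu(v)$ players on each node $v$.
\end{definition}

We have $\OPT\le\OPT_1\le\OPT_2\le n$, where the last bound comes from flooding all inputs. Theorems~\ref{thm:main} and~\ref{thm:short} hold when all algorithms are deterministic, and also when all are randomized with the same success probability.

\subsection{Further Related Work}

In \congest, Haeupler, Wajc, and Zuzic~\cite{HWZ} gave universally optimal algorithms for minimum spanning tree and related problems on known topologies. Haeupler, R\"acke, and Ghaffari~\cite{HRG} studied unknown topologies. Routing is treated in~\cite{HPRSZ}, and broadcast in the recent works~\cite{EGP,UOB}. Chattopadhyay, Langberg, Li, and Rudra~\cite{CLLR} consider, as we do, functions that are independent of the network. They give tight bounds for set disjointness and element distinctness on every known topology with bounded edge capacities. These results concern particular problems or classes with a common structure. In \hybrid, multi-message unicast was first studied by Kuhn and Schneider~\cite{KS}.

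Several earlier ideas enter our proofs. Optimality by searching over all algorithms goes back to Levin~\cite{Lev}. Our clusterings use ball carving~\cite{AP}, made distributed as in~\cite{GKM,RG}. Replication is a standard tool in network emulation~\cite{KLM}. Our simulation gives each node one main copy and several listeners, which resembles the clan embeddings of Filtser and Le~\cite{FL}. The splitting of a hierarchy into nearly regular parts is a pigeonhole argument from geometric measure theory, usually credited to Bourgain; see~\cite{KSh}. Our hard problem builds on pointer chasing and its analysis by entropy~\cite{NW}.

\subsection{Roadmap}

Section~\ref{sec:overview} states the theorems and outlines the proofs. Section~\ref{sec:signature} defines the neighborhood signature. Section~\ref{sec:unicast} treats unicast, and Section~\ref{sec:all} treats general communication problems. Section~\ref{sec:lower} proves the lower bounds, using entropy estimates from Appendix~\ref{app:entropy}.

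\section{Technical Overview}\label{sec:overview}

\subsection{Algorithms for All Communication Problems}

\begin{theorem}[Arbitrary inputs]\label{thm:main}
Every communication problem $\Pi$ has an oblivious \hybrid algorithm that, on every graph $G$ and every placement with load $\mu$, takes
\[
n^{O(1/\log\log n)}\cdot\OPT_2(\Pi,G,\mu)\quad\text{rounds.}
\]
\end{theorem}

When inputs are short, the competitor may even choose its placement.

\begin{theorem}[Short inputs]\label{thm:short}
Let $\Pi$ have at most $n$ players, with inputs and outputs of at most $b$ bits each. There is an oblivious \hybrid algorithm that, on every graph $G$ and every injective placement, takes
\[
\tO\Big(T^*\cdot 2^{O(\sqrt{\log T^*\,\log\log n})}\Big)\quad\text{rounds, where}\quad
T^*=\max\Big\{b,\ \min_{\pi\text{ injective}}\OPT(\Pi,G,\pi)\Big\}.
\]
For every constant $\eps>0$ this is $\tO\big((T^*)^{1+\eps}\big)$.
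\end{theorem}

If the nodes knew $G$, they could simply run the best algorithm for it. Learning $G$ may take polynomially many rounds even when the optimum is constant. Instead, for a guess $T$ of the optimum, they compute a short signature of $G$. They agree on some graph $G'$ that has the same signature and a $T$-round algorithm. If the guess is large enough, such a graph exists, since $G$ qualifies. They then simulate the \emph{guest} $G'$ on the \emph{host} $G$.

The simulation does not forward the guest's local messages, which have unbounded length. By Observation~\ref{obs:cone}, a host node that plays guest node $v$ needs only the inputs near $v$ and certain mailboxes. A mailbox $r$ hops from $v$ may arrive $r$ rounds late. It can therefore be received by any host node within about $r$ hops and passed on locally. So a map $\varphi$ from guest nodes to host nodes supports a simulation if, for each radius $r$ and each cluster $Z$ of diameter about $r$, the $r$-neighborhood of $\varphi^{-1}(Z)$ is not much larger than that of $Z$. This condition compares only sizes.

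We use $\ell$ radii and split the nodes into classes on which the nesting of neighborhoods is nearly regular. Each class is described by two monotone sequences, its \emph{shape}. Two classes of the same shape admit a map $\varphi$ as above. Short inputs can be moved anywhere, so for Theorem~\ref{thm:short} it suffices to count the classes of each shape.

Long inputs cannot leave their surroundings. The signature must then record which \emph{sets} of shapes occur close together. Rounding sizes to powers of $n^{1/\ell}$ leaves $2^{O(\ell)}$ shapes and $2^{2^{O(\ell)}}$ sets of shapes. Their counts are cheap to broadcast as long as $\ell$ is a small multiple of $\log\log n$. This gives the ratio in Theorem~\ref{thm:main}.

\subsection{Lower Bounds}

\begin{theorem}[Tightness]\label{thm:lower}
For infinitely many $n$ there are a communication problem $\Pi$, a number $N$, and a family of $n$-node trees of maximum degree $4$, each with an injective placement, with the following properties. On every member, $\OPT_2\in\tO(N)$ deterministically. Every oblivious algorithm with constant success probability takes at least $n^{1/(24\log\log n)}\cdot N$ rounds on some member.
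\end{theorem}

The proof shows that the doubly exponential number of sets of shapes is a real obstacle. We build $2^{\Omega(\ell)}$ gadgets whose neighborhood sizes are pairwise incomparable. For each gadget we design a pointer chasing test, with $\ell$ interleaved time scales, that the other gadgets cannot run quickly. A network consists of many distant sites, each with its own set of gadgets. The players must pass the tests for some list of sites, and one player must output that list. An algorithm designed for the graph knows a suitable list. An oblivious one has no time to learn it.

The inputs of this problem are exponentially long. We do not know whether polylogarithmic competitiveness is always possible for short inputs.

Our next result shows that Theorem~\ref{thm:main} is false for $\OPT_1$, and hence for $\OPT$.

\begin{theorem}[The doubling is needed]\label{thm:slack}
For infinitely many $n$ there are a communication problem and a family of $n$-node trees, with one player per node, such that $\OPT_1=1$ on every member, while every oblivious algorithm with constant success probability takes $\Omega(n^{1/9})$ rounds on some member.
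\end{theorem}

\subsection{Unicast}

A \emph{demand} $\calM$ is a collection of $\poly(n)$ messages of $O(\log n)$ bits. Each has a source, which holds it, and a target, whose identifier the source knows. Let $\NQ(\calM)$ be the least integer $T\ge1$ such that, for every $Z\subseteq V$, at most $T\,|\B_T(Z)|$ messages have one endpoint in $Z$ and the other outside $\B_T(Z)$.

\begin{theorem}[Unicast]\label{thm:unicast}
One deterministic \hybrid algorithm delivers every demand $\calM$ on every graph in $\tO(\NQ(\calM))$ rounds. Every algorithm with constant success probability needs $\tOm(\NQ(\calM)-1)$ rounds, even if all nodes know the graph and the endpoints of all messages.
\end{theorem}

\section{The Graph Parameter Neighborhood Signature}\label{sec:signature}

Fix a \emph{scale} $T\le 2n$, a number of levels $1\le\ell\le\log n$, and a rounding base $\beta\ge2$. Put
\[
r_0=0,\qquad r_i=\lceil T^{i/\ell}\rceil\ \ (i\in[\ell]),\qquad \Lambda=(c_0\log n)^{2\ell+2},
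\]
where $c_0$ is a sufficiently large constant. Note that $r_\ell=T$. All constructions in this section are deterministic and use only local communication.

\subsection{Graph Clustering}

\begin{lemma}[Carving]\label{lem:carve}
Let $r\ge1$, and let $\mu:V\to\mathbb N$ satisfy $\mu(V)\le\poly(n)$. In $\tO(r)$ rounds we can partition the nodes of positive weight into clusters of weak diameter $O(r\log n)$, and choose a \emph{core} $K$ in each cluster $C$, such that $\mu(C)\le\frac43\mu(K)$ and distinct cores are more than $r$ hops apart.
\end{lemma}

\begin{proof}
Process the nodes of positive weight in any order. If $v$ is still unclustered, let $A_x$ be the set of unclustered nodes of positive weight in $\B_{xr}(v)$. Take the least integer $x\ge0$ with $\mu(A_{x+1})\le\frac43\mu(A_x)$. Then $x\in O(\log n)$. Make $A_{x+1}$ a cluster with core $A_x$. Every later core lies outside $\B_{(x+1)r}(v)$, so it is more than $r$ hops from $A_x$.

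Processing $v$ involves only nodes within some distance $r'\in O(r\log n)$. By~\cite{RG}, the nodes of any graph can be partitioned, in $\tO(1)$ deterministic \local rounds, into parts of diameter $\tO(1)$ that are colored with $O(\log n)$ colors so that adjacent parts differ in color. Apply this to the power graph $G^{2r'}$ and go through the colors. Each part of the current color collects its $r'$-neighborhood and processes its nodes. Parts of the same color do not interfere.
\end{proof}

\begin{lemma}[Hierarchy]\label{lem:hier}
In $\tO(T)$ rounds we can compute, for $i=0,\dots,\ell$, a partition of $V$ into \emph{level-$i$ blocks} with the properties below. The \emph{halo} of a level-$i$ block $Z$ is $Z^+=\B_{r_i}(Z)$.
\begin{enumerate}[(1)]
\item Level-$0$ blocks are single nodes, and each partition refines the next.
\item The halo of a level-$i$ block has weak diameter $O(r_i\log n)$.
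\item Each node lies in at most $\Lambda$ halos, counted over all levels.
\end{enumerate}
\end{lemma}

\begin{proof}
For each $i\in[\ell]$ we first partition $V$ into \emph{level-$i$ cells}. Apply Lemma~\ref{lem:carve} with $r=2r_i$, giving weight $1$ to the nodes not yet in a cell and weight $0$ to the others. Turn the cores into cells and repeat. Each repetition covers at least $3/4$ of the remaining nodes, so there are $O(\log n)$ repetitions. Cells from the same repetition have disjoint $r_i$-neighborhoods. Hence each node is within $r_i$ hops of $O(\log n)$ level-$i$ cells.

For $i\ge1$, the level-$i$ blocks are the nonempty intersections of one cell from each of the levels $i,\dots,\ell$. Properties (1) and (2) follow. A node in the halo of such a block is within $r_j$ hops of the block's level-$j$ cell for every $j\ge i$. This leaves $O(\log n)$ choices for each cell and proves (3).
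\end{proof}

\begin{lemma}[Regions]\label{lem:regions}
Given a hierarchy and $\mu:V\to\mathbb N$ with $\mu(V)\le\poly(n)$, in $\tO(T)$ rounds we can partition $V$ into \emph{regions}. Each region $R$ is a union of level-$\ell$ blocks and comes with sets $K_R\subseteq C_R$, possibly both empty, such that:
\begin{enumerate}[(1)]
\item the sets $C_R$ partition the nodes of positive weight, and $\mu(C_R)\le\frac43\mu(K_R)$;
\item $\B_T(K_R)\subseteq R$;
\item $R\cup C_R$ has weak diameter $\tO(T)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:carve} to $\mu$, with $r\in O(T\log n)$ at least the weak diameter of every halo. Then each halo meets at most one core. For each cluster $C$ with core $K$, let $R$ be the union of the level-$\ell$ blocks whose halos meet $K$, and put $(K_R,C_R)=(K,C)$. Every remaining level-$\ell$ block is a region with $K_R=C_R=\emptyset$. Property (2) holds because $r_\ell=T$. Properties (1) and (3) follow from Lemmas~\ref{lem:carve} and~\ref{lem:hier}.
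\end{proof}

\subsection{Shapes and Signatures}

\begin{lemma}[Classes]\label{lem:classes}
In $\tO(T)$ rounds, each region can be partitioned into at most $\Lambda$ \emph{classes} such that the following holds for every class $X$ and every level $i$. If $Z$ and $\hat Z$ are level-$i$ blocks that meet $X$, then
\[
\lfloor\log_\beta|Z^+|\rfloor=\lfloor\log_\beta|\hat Z^+|\rfloor
\qquad\text{and}\qquad |X\cap Z|<2\,|X\cap\hat Z|.
\]
\end{lemma}

\begin{proof}
Each region collects its blocks and halos by flooding. Let $Z_i(v)$ be the level-$i$ block of $v$. First partition the region by the vector $(\lfloor\log_\beta|Z_i(v)^+|\rfloor)_{i=0}^{\ell}$. Then, for $i=1,\dots,\ell$ in this order, split each current part $X$ by the value of $\lfloor\log|X\cap Z_i(v)|\rfloor$.

For $j\ge i$, step $j$ never separates two nodes of a part that share a level-$i$ block. So the nonempty sets $X\cap Z$ at level $i$ are not changed by step $i$ or by any later step. After step $i$, their sizes within one part differ by a factor less than $2$. There are at most $(1+\log n)^{2\ell+1}\le\Lambda$ final parts.
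\end{proof}

\begin{definition}[Neighborhood signature]
A \emph{layout} of $(G,\mu)$ is a choice of hierarchy, regions, and classes as in Lemmas~\ref{lem:hier}--\ref{lem:classes}.
\begin{itemize}
\item The \emph{shape} of a class $X$ is $(a_i,c_i)_{i=0}^{\ell}$. Here $a_i=\lfloor\log_\beta|Z^+|\rfloor$ for the level-$i$ blocks $Z$ that meet $X$, and $c_i=\lfloor\log_\beta p_i\rfloor$, where $p_i$ is the number of these blocks.
\item The \emph{kind} of a region $R$ consists of the set of shapes of its classes and the number $\lfloor\log_{3/2}\mu(K_R)\rfloor$. This number is replaced by $\bot$ if $K_R=\emptyset$.
\end{itemize}
The \emph{class signature} of the layout lists the number of classes of each shape. The \emph{region signature} lists the number of regions of each kind.
\end{definition}

\begin{observation}\label{obs:count}
There are at most $\Lambda$ shapes. If $\beta=n^{1/\ell}$, there are at most $16^\ell$ shapes and $2^{16^\ell}\cdot O(\log n)$ kinds.
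\end{observation}

\begin{proof}
A shape has $2\ell+2$ integer entries between $0$ and $\log_\beta n$, which gives the first bound. The sequence $(a_i)$ is nondecreasing and $(c_i)$ is nonincreasing. For $\beta=n^{1/\ell}$ each has $\ell+1$ entries in $\{0,\dots,\ell\}$, so there are $\binom{2\ell+1}{\ell}\le4^\ell$ choices for each.
\end{proof}

\subsection{Classes of the Same Shape}

From now on primes refer to a second $n$-node graph $G'=(V',E')$ with a layout for the same $T,\ell,\beta$.

\begin{lemma}[Folding]\label{lem:fold}
Let $X'$ and $X$ be classes of the same shape in $G'$ and $G$. There is a map $\varphi:X'\to X$ such that, for every $i$ and every level-$i$ block $Z$ of $G$,
\[
\big|\B'_{r_i}(\varphi^{-1}(Z))\big|\le5\beta^2\,|Z^+|.
\]
\end{lemma}

\begin{proof}
Number the nodes of each class from $0$ so that, at every level, the nodes in the same block are consecutive. This is possible because the partitions are nested. Map node $j$ of $X'$ to node $\lfloor j|X|/|X'|\rfloor$ of $X$.

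Fix $i$. Let $p$ and $p'$ be the numbers of level-$i$ blocks that meet $X$ and $X'$. Equal shapes give $p'<\beta p$. Suppose that $Z$ meets $X$, as otherwise there is nothing to prove. By Lemma~\ref{lem:classes}, $|X\cap Z|<2|X|/p$. So $\varphi^{-1}(Z)$ consists of the integers in a real interval of length less than $2|X'|/p$. Every level-$i$ block that meets $X'$ contains more than $|X'|/(2p')$ of its nodes. Hence $\varphi^{-1}(Z)$ meets at most $4p'/p+2\le5\beta$ such blocks. Their halos cover $\B'_{r_i}(\varphi^{-1}(Z))$, and each has fewer than $\beta^{a_i+1}\le\beta|Z^+|$ nodes.
\end{proof}

\section{Universally Optimal Unicast with Arbitrary Demands}\label{sec:unicast}

\subsection{Basic Tools}

Our upper bounds use the global network only through the following standard primitive. A \emph{record} is a key and a value, both of $\tO(1)$ bits.

\begin{lemma}[Sorting and lookup]\label{lem:sort}
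Suppose that every node holds at most $m\le\poly(n)$ records, and that $m$ is known. In $\tO(m)$ deterministic rounds we can, for each key, count the records with that key and number them in order of value. In the same time every node can look up $m$ keys of its choice, receiving for each the first value with that key, if there is one.
\end{lemma}

\begin{proof}
Give each node $m$ positions of an array, and fill unused positions with dummies. Run Batcher's sorting network~\cite{Bat}, which has depth $O(\log^2(mn))$. In each layer a node exchanges at most $m$ records according to a fixed pattern. This pattern splits into at most $2m$ matchings, so a layer takes $\tO(m)$ rounds. Numbering, counting, and copying a value within a run of equal keys take $O(\log(mn))$ doubling steps of the same form. For lookups, sort the queries together with the records and copy each value to its queries. Finally, sort everything back by original position.
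\end{proof}

\subsection{Solving the Unicast Problem}

\begin{proof}[Proof of Theorem~\ref{thm:unicast}]
For $T=1,2,4,\dots$, compute a hierarchy with $\ell=1$. Below, blocks are level-$1$ blocks, and $\Lambda\in\tO(1)$. Flood all messages for a number of rounds in $O(T\log n)$ that exceeds the weak diameter of every halo. Call a message \emph{long} if this does not deliver it. Its source can tell, as it learns its own neighborhood of the same radius.

Each block $Z$ checks that it is the source of at most $T|Z^+|$ long messages, and spreads them evenly over $Z^+$. Every node then holds $\tO(T)$ messages. By Lemma~\ref{lem:sort}, the holders look up the blocks of the targets, and number and count the messages bound for each block. Each block $Z$ checks that its count is at most $T|Z^+|$. Every node of $Z^+$ then looks up at most $T$ of these messages by number and floods them to $Z$.

If a check fails, this is announced by a lookup and $T$ is doubled. A long message with an endpoint in $Z$ has its other endpoint outside $Z^+$. So no check fails once $T\ge\NQ(\calM)$, and the total time is $\tO(\NQ(\calM))$.

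\paragraph{Lower bound.}
Let $T=\NQ(\calM)-1$, which we may assume exceeds a large constant. Some set $Z$ violates the defining condition at $T$. Then more than $T|\B_T(Z)|/2$ messages go in the same direction between $Z$ and $V\setminus\B_T(Z)$. Give each an independent random bit, and fix all other inputs and the coins.

Consider $\tau\le T$ rounds, and apply Observation~\ref{obs:cone}. Targets in $Z$ depend on these bits only through the mailboxes of $\B_T(Z)$. Targets outside $\B_T(Z)$ depend on them only through the global messages sent by $\B_T(Z)$. In either case these have $O(\tau|\B_T(Z)|\log^2n)$ bits. Constant success probability thus requires $\tau\in\Omega(T/\log^2n)$.
\end{proof}

\section{Algorithms for All Communication Problems}\label{sec:all}

\subsection{Simulating One Network on Another}

Let $G$ have a hierarchy at scale $T$. A map $\varphi:V'\to V$ is an \emph{$L$-folding} if
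\[
\big|\B'_{r_i}(\varphi^{-1}(Z))\big|\le L\,|Z^+|
\]
for every $i\in\{0,\dots,\ell\}$ and every level-$i$ block $Z$ of $G$. We may assume $1\le L\le n$. The case $i=0$ says that $|\varphi^{-1}(x)|\le L$ for all $x\in V$.

\begin{lemma}[Simulation]\label{lem:sim}
Suppose that all nodes of $G$ know $G'$, a $T$-round algorithm for $G'$, and $L$. Let $\varphi$ be an $L$-folding. Suppose that, for every $v\in V'$, the node $\varphi(v)$ knows $v$ and the initial states of $\B'_T(v)$. Then in $\tO\big(T\,(L\Lambda+T^{1/\ell})\big)$ rounds every $\varphi(v)$ can compute the final state of $v$.
\end{lemma}

\begin{proof}
Each level-$i$ block $Z$ distributes the guest nodes in $\B'_{r_i}(\varphi^{-1}(Z))$ evenly over $Z^+$. A host node is a \emph{listener} for the guest nodes it is given. This takes $\tO(T)$ rounds of flooding, and each node listens for at most $\lceil L\rceil\Lambda$ guest nodes.

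The simulation has $T$ phases, during which every node keeps flooding all that it knows. Phase $\tau$ has three steps.
\begin{enumerate}
\item For every $v\in V'$, node $\varphi(v)$ computes the state of $v$ after round $\tau-1$, and the global messages that $v$ sends in round $\tau$.
\item The messages to each recipient are numbered in lexicographic order. This defines the mailboxes of round $\tau$.
\item Every listener for $u$ looks up the entries of mailbox $(u,\tau)$.
\end{enumerate}
By Lemma~\ref{lem:sort} this takes $\tO(L\Lambda)$ rounds. We pad each phase to at least $F=c\,T^{1/\ell}\log n$ rounds, for a large constant $c$.

We claim that after phase $\tau$, node $\varphi(v)$ knows every mailbox $(u,\tau')$ with $\tau'+\hop'(u,v)\le\tau$. By Observation~\ref{obs:cone} and induction on $\tau$, step~1 is then always possible and correct, and the final states are known after phase $T$.

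Let $d=\hop'(u,v)\le T$. If $d=0$, then $\varphi(v)$ itself listens for $u$, through its level-$0$ block. Otherwise let $i$ be least with $r_i\ge d$. Then $d\ge T^{(i-1)/\ell}$, so $r_i\le2T^{1/\ell}d$. Let $Z$ be the level-$i$ block of $\varphi(v)$. Since $u\in\B'_{r_i}(\varphi^{-1}(Z))$, some node of $Z^+$ listens for $u$. That node has the mailbox by the end of phase $\tau'$. It is $O(r_i\log n)\le Fd$ hops from $\varphi(v)$, so the mailbox arrives by the end of phase $\tau'+d$.
\end{proof}

\subsection{Short Inputs}

\begin{proof}[Proof of Theorem~\ref{thm:short}]
We may assume $1\le b<n$, since flooding takes at most $n$ rounds. Try the scales $T=b,2b,4b,\dots$, with
\[
\ell=\max\Big\{1,\big\lceil\sqrt{\log T/\log\log n}\,\big\rceil\Big\},\qquad\beta=2,\qquad\mu\equiv0.
\]
Both $\Lambda$ and $T^{1/\ell}$ are then in $\tO\big(2^{O(\sqrt{\log T\log\log n})}\big)$.

\paragraph{Choosing a guest.}
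A \emph{witness} for a class signature at scale $T$ consists of a graph $G'$, a layout with that signature, an injective placement $\pi'$, and a $T$-round algorithm that solves $\Pi$ on $(G',\pi')$. For every scale and signature that has a witness, fix one in advance. This choice depends only on $\Pi$ and $n$.

The nodes compute a layout of $G$. One node of each class creates a record whose key is the shape. By Lemma~\ref{lem:sort} and Observation~\ref{obs:count}, in $\tO(T+\Lambda)$ rounds all nodes learn the class signature, and each class learns its rank among the classes of its shape. If the signature has no witness, they double $T$. For $T\ge T^*$ the graph $G$ itself provides a witness. So the search stops at some $T<2T^*$, and all nodes then know the same witness.

\paragraph{Simulation.}
Match host and guest classes of equal shape and rank. Each host class computes the map of Lemma~\ref{lem:fold} from its partner. A block lies in one region and so meets at most $\Lambda$ classes. Thus the maps together form a $20\Lambda$-folding $\varphi$.

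Assign listeners as in Lemma~\ref{lem:sim}. Each listener for $u$ looks up, bit by bit, the input of the player that $\pi'$ places on $u$, if there is one. Since $b\le T$, this takes $\tO(T\Lambda^2)$ rounds. After $\tO(T)$ rounds of flooding from the level-$\ell$ listeners, every $\varphi(v)$ knows the initial states of $\B'_T(v)$. Now apply Lemma~\ref{lem:sim}. Finally, each node looks up the output of its real player. The total time is $\tO\big(T(\Lambda^2+T^{1/\ell})\big)$, and the outputs are those of the witness algorithm.
\end{proof}

The simulation works for any witness. So the class signature, which has $n^{o(1)}$ bits, determines the complexity of all problems with short inputs in the following sense.

\begin{corollary}
Suppose that two $n$-node graphs have layouts at scale $T$ with the same class signature, for the parameters above. Let $\Pi$ have inputs and outputs of at most $T$ bits. If $\Pi$ can be solved in $T$ rounds on one graph under some injective placement, then it can be solved in $\tO\big(T\,2^{O(\sqrt{\log T\log\log n})}\big)$ rounds on the other under every injective placement.
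\end{corollary}

\subsection{Arbitrary Inputs}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\ell=\lfloor\frac18\log\log n\rfloor$ and $\beta=n^{1/\ell}$, and let $\mu$ be the load of the actual placement. By Observation~\ref{obs:count} there are $\tO(2^{\sqrt{\log n}})$ kinds, so a kind can be named with $O(\log n)$ bits. Try the scales $T=1,2,4,\dots$

\paragraph{Choosing a guest.}
A witness for a region signature at scale $T$ now consists of a graph $G'$, a load $\mu'$, a layout of $(G',\mu')$ with that signature, and a $T$-round algorithm that solves $\Pi$ on $G'$ under every placement of load at most $2\mu'$. Again we fix one witness in advance whenever one exists.

The nodes compute a layout of $(G,\mu)$. In $\tO(T+2^{\sqrt{\log n}})$ rounds they learn its region signature, and each region learns its rank among the regions of its kind. They stop at the first scale with a witness. Since $(G,\mu)$ is a candidate, $T<2\,\OPT_2(\Pi,G,\mu)\le2n$.

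\paragraph{Folding.}
Match host and guest regions of equal kind and rank. Let $R$ and $R'$ be partners. Every class of $R'$ has the shape of some class of $R$, and we map it there by Lemma~\ref{lem:fold}. The nodes of $R$ can compute these maps after $\tO(T)$ rounds of flooding. As $R'$ has at most $\Lambda$ classes, we obtain a $5\beta^2\Lambda$-folding $\varphi$ with $\varphi(R')\subseteq R$ for all partners.

\paragraph{Placing the players.}
If $C_R\ne\emptyset$, then equality of kinds gives
\[
\mu(C_R)\le\tfrac43\,\mu(K_R)<\tfrac43\cdot\tfrac32\,\mu'(K_{R'})=2\mu'(K_{R'}).
\]
So the players on $C_R$ can be assigned to $K_{R'}$ with at most $2\mu'(v)$ players on each node $v$. We do this by a fixed rule that ignores their inputs. The sets $C_R$ account for every player once. We therefore obtain a placement on $G'$ under which the witness algorithm solves $\Pi$.

In $\tO(T)$ rounds of flooding, all nodes of $R$ learn the names and inputs of the players on $C_R$. Let $v\in R'$. By Lemma~\ref{lem:regions}(2), the ball $\B'_T(v)$ meets no core other than $K_{R'}$. Guest nodes outside the cores have no players. Hence $\varphi(v)$ knows the initial states of all nodes in $\B'_T(v)$.

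\paragraph{Simulation.}
Apply Lemma~\ref{lem:sim}. The outputs of the players on $C_R$ are computed inside $R$, and flooding returns them in $\tO(T)$ rounds. The total time is
\[
\tO\Big(2^{\sqrt{\log n}}+T\big(\beta^2\Lambda^2+T^{1/\ell}\big)\Big)\subseteq T\cdot n^{O(1/\log\log n)},
\]
because $\Lambda\in2^{O((\log\log n)^2)}$. The guest placement does not depend on the coins, so the success probability is preserved.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

\subsection{Preliminaries}

Let $X$ be a random string of $m$ bits, $W$ a random variable, and $E$ an event determined by $W$. Writing $H$ for Shannon entropy, define the \emph{deficiency}
\[
D_E(X\mid W)=\sum_{w\in E}\Pr[W=w]\,\big(m-H(X\mid W=w)\big).
\]
We omit $E$ if it is the sure event. An outcome of $X$ is \emph{typical given $W$} if its probability, conditioned on the outcome of $W$, is at most $2\cdot2^{-m}$. Appendix~\ref{app:entropy} proves the following facts.

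\begin{lemma}\label{lem:entropy}
Let $X$ and $Y$ be random strings of fixed lengths.
\begin{enumerate}[(a)]
\item If $Y$ has at most $b$ bits, then $D_E(X\mid W)\le D_E(X\mid W,Y)\le D_E(X\mid W)+b$.
\item $D_E(X,Y\mid W)=D_E(X\mid W)+D_E(Y\mid W,X)$.
\item Let $X$ be a table with entries of equal length indexed by $\{0,1\}^b$, and let $Y\in\{0,1\}^b$ be independent of $X$ given $W$. Let $E'$ be the event that $E$ holds and $Y$ is typical given $W$. Then $D_{E'}(X(Y)\mid W,Y)\le2^{1-b}D_E(X\mid W)$.
\item The probability that $E$ holds and $X$ is not typical given $W$ is at most $4D_E(X\mid W)$.
\end{enumerate}
\end{lemma}

\subsection{The Networks and the Problem}

Let $\ell$ be a large even integer. Put $\rho=2^{2^{\ell/2}}$ and
\[
n=\rho^{12\ell},\qquad q=\rho^{7\ell},\qquad s=\rho^{4\ell+4},\qquad
\lambda_i=\rho^{2i-2},\qquad N=\lambda_{\ell+1},\qquad t=\rho N.
\]
Since $\log n=12\ell\,2^{\ell/2}$, we have $\ell\le2\log\log n$ and $\rho\ge n^{1/(24\log\log n)}$. In particular, $\rho$ grows faster than any power of $\log n$.

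A \emph{type} is a set $\sigma\subseteq[\ell]$ of size $\ell/2$. Let $2d=\binom{\ell}{\ell/2}$ be the number of types, so $d\le\log^2n$. A \emph{menu} is a set of $d$ types. There are at least $2^d\ge n$ menus, because $d\ge2^\ell/(2\ell+2)$.

\paragraph{Gadgets.}
For a type $\sigma$ and $i\in[\ell]$, let
\[
s_i(\sigma)=\begin{cases}\rho^{4i+2}&\text{if }i\in\sigma,\\ \rho^{4i}&\text{otherwise,}\end{cases}
\]
and let $s_0(\sigma)=1$ and $s_{\ell+1}(\sigma)=s$. Take a complete binary tree with $s$ leaves, and call its full subtrees with $s_i(\sigma)$ leaves the \emph{level-$i$ subtrees}. For $i\in[\ell+1]$, replace each edge that lies in a level-$i$ subtree but in no level-$(i-1)$ subtree by a path of length $\lambda_i$. The result is the \emph{gadget of type $\sigma$}. A level-$i$ subtree now has diameter $O(\lambda_i\log n)$, and its number of nodes is at most
\[
1+\sum_{j=1}^{i}\frac{2s_i(\sigma)}{s_{j-1}(\sigma)}\lambda_j\le1+2s_i(\sigma)\sum_{j\ge1}\rho^{-2(j-1)}\le3s_i(\sigma).
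\]

\paragraph{Networks.}
A \emph{site} with menu $S$ has one gadget of each type in $S$, with the roots joined in a chain by paths of length $N$. It has $ds$ gadget leaves and diameter $\tO(N)$.

For a set $\calS$ of $q$ menus, the tree $G_\calS$ has two sites $(S,1)$ and $(S,2)$ for each $S\in\calS$. The sites are arranged in a row. A path of length $4t$ joins the last root of each site to the first root of the next. This uses fewer than $n/2$ nodes, and a path attached to the final root brings the total to $n$. All roots lie on one path, the \emph{spine}, and the maximum degree is $4$. There are $k=2qds$ players. For each $\calS$, fix identifiers and a placement with one player on each gadget leaf.

\begin{lemma}\label{lem:small}
Let $\sigma$ be a type. If $v$ lies on the spine or in a gadget of another type, then there is a level $i(v)\in\sigma$ such that $|\B_{\rho\lambda_i}(v)|\le4\rho^{4i}$ for $i=i(v)$.
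\end{lemma}

\begin{proof}
If $v$ is on the spine, choose any $i\in\sigma$. Otherwise $v$ is in a gadget of type $\sigma'\ne\sigma$, and we choose $i\in\sigma\setminus\sigma'$. Outside the level-$i$ subtrees, the graph consists of paths of length at least $\lambda_{i+1}=\rho^2\lambda_i$, joined at nodes of degree at most $4$. The ball has diameter less than $\lambda_{i+1}$. So it has at most $4\rho\lambda_i+1\le\rho^{4i}$ nodes outside the level-$i$ subtrees. It meets no level-$i$ subtree if $v$ is on the spine. Otherwise it meets at most one, which belongs to the gadget of $v$ and has at most $3\rho^{4i}$ nodes.
\end{proof}

\paragraph{Tests.}
Fix a type $\sigma$. Let $\kappa=\log^2n$ and $m_i=\lambda_is_i(\sigma)$, so $m_i\ge\rho^4$ for all $i\in[\ell]$. The \emph{$\sigma$-test} uses two collections $g$ and $h$ of tables,
\[
g_{j,i}:\{0,1\}^\kappa\to\{0,1\}^{m_i},\qquad
h_j:\{0,1\}^{m_\ell}\times\dots\times\{0,1\}^{m_1}\to\{0,1\}^\kappa
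\qquad(j\in[N],\ i\in[\ell]).
\]
It keeps registers $y_\ell,\dots,y_1$ and starts from $z_0=0^\kappa$. Step $j=1,\dots,N$ has two parts.
\begin{enumerate}
\item For $i=\ell,\dots,1$ in this order, if $\lambda_i$ divides $j-1$, \emph{refresh} $y_i:=g_{j,i}(z_{j-1})$.
\item Set $z_j:=h_j(y_\ell,\dots,y_1)$.
\end{enumerate}
The result is $\mathrm{test}_\sigma(g,h)=z_N$.

\paragraph{The problem $\Pi$.}
The input of player $p$ consists of collections $g^{p,\sigma}$ and $h^{p,\sigma}$ for every type $\sigma$. Each player outputs a \emph{label} $(S,a)$, where $S$ is a menu and $a\in\{1,2\}$. The \emph{leader} of a label is the smallest player that uses it. The outputs must satisfy four conditions.
\begin{enumerate}[(P1)]
\item Player $1$ outputs a set $\calS'$ of $q$ menus that includes the menu of every label in use.
\item No label is used by more than $2ds$ players.
\item Each player outputs the input of the leader of its label.
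\item If $(S,1)$ and $(S,2)$ are both in use, with leaders $p$ and $p'$, then $p$ outputs $\mathrm{test}_\sigma(g^{p',\sigma},h^{p,\sigma})$ for every $\sigma\in S$.
\end{enumerate}
The problem depends only on $\ell$.

\begin{lemma}\label{lem:easy}
On every $G_\calS$ we have $\OPT_2\in\tO(N)$, deterministically.
\end{lemma}

\begin{proof}
Consider any placement with at most two players per gadget leaf and none elsewhere. Player~$1$ outputs $\calS$, and each player uses the site it is in as its label. Each site floods the names and inputs of its players for $\tO(N)$ rounds. This gives (P1)--(P3).

For each $S\in\calS$ and $\sigma\in S$, the gadgets of type $\sigma$ in $(S,1)$ and $(S,2)$ run the $\sigma$-test. All pairs work in parallel, and a site without players uses all-zero tables. A fixed leaf $v$ of the first gadget keeps the registers and evaluates $h_j$. In step $j$ it spreads $z_{j-1}$ to the leaves of the second gadget along a binary tree in the global network, in $\tO(1)$ rounds.

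To refresh $y_i$, each of $s_i(\sigma)$ leaves of the second gadget sends $\lambda_i$ bits of $g_{j,i}(z_{j-1})$ to a different leaf of the level-$i$ subtree containing $v$. These bits are flooded to $v$. A refresh of $y_i$ takes $\tO(\lambda_i)$ rounds and occurs $N/\lambda_i$ times. So the test takes $\tO(N)$ rounds, after which $v$ floods the result to the leader.
\end{proof}

\subsection{A Test Needs Its Own Gadget}

\begin{lemma}\label{lem:test}
Fix $G_\calS$ and a deterministic algorithm that runs for fewer than $t$ rounds. Let $p$ and $p'$ be players in different sites, and let $\sigma$ be a type that is not in the menu of the site of $p$. Choose $g=g^{p',\sigma}$ and $h=h^{p,\sigma}$ independently and uniformly, and fix the rest of the input. Then $p$ outputs $\mathrm{test}_\sigma(g,h)$ as its result for $\sigma$ with probability $n^{-\omega(1)}$.
\end{lemma}

\begin{proof}
Let the node of $p$ announce its result in round $t$, and count this among its global messages. Call a node \emph{near} if it is within $t$ hops of $p$, and \emph{far} otherwise. Near nodes are more than $t$ hops from $p'$. By Observation~\ref{obs:cone}, the global messages of a near node are a function of $h$ and the earlier global messages. Those of a far node are a function of $g$ and the earlier global messages. Near nodes lie in the site of $p$ or on the spine, so Lemma~\ref{lem:small} applies to them.

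\paragraph{The history.}
We reveal the test and the execution together, allowing $\rho$ rounds per step. For $j=1,\dots,N$, the \emph{history} lists
\begin{itemize}
\item the registers refreshed in step $j$, in decreasing order of $i$;
\item the list $M_j$ of all global messages sent in rounds $(j-1)\rho+1,\dots,j\rho$;
\item the value $z_j$.
\end{itemize}
It has a fixed-length encoding of at most $n^3$ bits. If we split each round into near and far messages, every item is a function of the earlier items and just one of $g,h$. Hence $g$ and $h$ are independent given any prefix of the history.

Call a register value or a value $z_j$ \emph{typical} if it is typical given the preceding prefix. We show that all of them are typical with probability $1-n^{-\omega(1)}$, by bounding the probability that a given item is the first to fail. This suffices. The announced result precedes $z_N$ in the history, so it equals a typical $z_N$ with probability at most $2^{1-\kappa}$.

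\paragraph{The registers.}
In step $1$ the registers are uniform and independent, hence typical. Let $j\ge2$, and let $P$ be the prefix before $z_{j-1}$. Let $X$ be the table that maps $z$ to the tuple of all $g_{j,i}(z)$ with $y_i$ refreshed in step $j$. As $X$ is uniform, Lemma~\ref{lem:entropy}(a) gives $D(X\mid P)\le n^3$. Given $P$, the value $z_{j-1}$ is a function of $h$ and so is independent of $X$. By parts (c), (b), and (d), the probability that $z_{j-1}$ is typical and some register refreshed in step $j$ is not typical is at most $8n^32^{-\kappa}$.

\paragraph{Response tables.}
Fix $j$. From now on $y_\ell,\dots,y_1$ are the register values used in step $j$. Let $j_i\le j$ be the last step in which $y_i$ was refreshed, and let $P_i$ be the prefix just before that refresh. Since $\lambda_{i-1}$ divides $\lambda_i$, the prefix $P_{i-1}$ extends $(P_i,y_i)$. Also, $(P_1,y_1)$ is the prefix just before $M_j$.

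Let \emph{window $i$} consist of the rounds $(j_i-1)\rho+1,\dots,j\rho$. It has at most $\rho\lambda_i$ rounds, and $P_i$ contains all global messages sent before it. Consider a near node $v$ with $i(v)=i$. By Observation~\ref{obs:cone}, what $v$ sends globally in a round of window $i$ is determined by $h$, by $P_i$, and by the mailboxes of $\B_{\rho\lambda_i}(v)$ from earlier rounds of the window. Since $i\in\sigma$, we have $m_i=\lambda_i\rho^{4i+2}$. By Lemma~\ref{lem:small}, those mailboxes have at most
\[
\rho\lambda_i\cdot4\rho^{4i}\cdot O(\log^2n)\le m_i/4\quad\text{bits.}
\]

Let $\Gamma_i$ be the table that lists the global messages of $v$ for every near $v$ with $i(v)=i$, every round of window $i$, and every possible content of those mailboxes. It is empty if there is no such $v$. The table is a function of $h$ and $P_i$, and it has at most $n^32^{m_i/4}\le2^{m_i/3}$ bits.

Put $W_i=(P_i,\Gamma_\ell,\dots,\Gamma_i)$. Given $P_i$, the added tables constrain only $h$. So $g$ and $h$ are still independent given $W_i$, and $g$ has the same distribution as given $P_i$. Therefore $y_i$ is independent of $h$ given $W_i$, and it is typical given $W_i$ exactly when it is typical.

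\paragraph{The value $z_j$.}
Let $h^{(i)}$ be the subtable of $h_j$ obtained by fixing its first arguments to $y_\ell,\dots,y_{i+1}$. Thus $h^{(\ell)}=h_j$, $h^{(i-1)}=h^{(i)}(y_i)$, and $h^{(0)}=z_j$. Let $E_i$ be the event that $y_\ell,\dots,y_i$ are all typical, and define
\[
\Delta_i=D_{E_i}\big(h^{(i-1)}\mid W_i,y_i\big)\qquad(i\in[\ell]).
\]
Let $E_{\ell+1}$ be the sure event. Put $\Delta_{\ell+1}=0$, which is the unconditioned deficiency of $h_j$.

The variable $W_i$ adds at most $n^3+2^{m_i/3}$ bits to the conditioning in $\Delta_{i+1}$. So Lemma~\ref{lem:entropy}(c) and (a) give
\[
\Delta_i\le2^{1-m_i}\,D_{E_{i+1}}\big(h^{(i)}\mid W_i\big)\le2^{1-m_i}\big(\Delta_{i+1}+n^3+2^{m_i/3}\big).
\]
Since $m_i\ge\rho^4$, downward induction yields $\Delta_i\le2^{-m_i/2}$ for every $i$.

Given $(W_1,y_1)$, the list $M_j$ is a function of $g$ alone. Indeed, step $j$ lies in every window. So, round by round, the near messages can be read from $\Gamma_1,\dots,\Gamma_\ell$, and the far messages can be computed from $g$. On the other hand, $z_j$ is a function of $h$ under this conditioning. Thus revealing $M_j$ does not change the distribution of $z_j$. The event $E_1$ is determined by $(P_1,y_1)$, so Lemma~\ref{lem:entropy}(a) gives
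\[
D_{E_1}(z_j\mid P_1,y_1,M_j)\le D_{E_1}(z_j\mid W_1,y_1,M_j)=\Delta_1.
\]
By part (d), the probability that $E_1$ holds and $z_j$ is not typical is at most $4\cdot2^{-m_1/2}$.

Summing over all steps, some item fails to be typical with probability at most $N\,(8n^32^{-\kappa}+4\cdot2^{-m_1/2})=n^{-\omega(1)}$.
\end{proof}

\subsection{The Lower Bound for Oblivious Algorithms}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
By Lemma~\ref{lem:easy} and the bound on $\rho$, it suffices to show that an oblivious algorithm needs $t=\rho N$ rounds on some $G_\calS$. Fix its coins and stop it after $t-1$ rounds. Choose $\calS$ and all inputs independently and uniformly. We show that the outputs are valid with probability $o(1)$. Averaging over the coins then proves the theorem. Consider three events.

\begin{enumerate}[(B1)]
\item \emph{Some player outputs, for (P3), the input of a player in another site.} Fix the two players, $\calS$, and all inputs but that of the second player. The output of the first is then a function of the at most $n^3$ bits of global messages. An input has more than $2^\kappa$ bits. By a union bound, (B1) has probability $o(1)$.

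\item \emph{Some triple $p,p',\sigma$ as in Lemma~\ref{lem:test} has a correct test result.} There are $\poly(n)$ triples, so (B2) has probability $o(1)$.

\item \emph{Player $1$ outputs a set $\calS'$ of $q$ menus with $|\calS\cap\calS'|\ge q/3$.} Fix the inputs. The ball of radius $t$ around player $1$ has $\tO(s)$ nodes. The initial state of each is given by $O(\log n)$ bits: its identifier, those of its neighbors, and the name of its player. Together with their mailboxes this is $\tO(ts)=\tO(\rho^{6\ell+5})\le q$ bits. By Observation~\ref{obs:cone}, at most $2^q$ different sets $\calS'$ are output as $\calS$ varies. There are at least $n$ menus, so a fixed $\calS'$ shares at least $q/3$ menus with $\calS$ with probability at most $2^q(q/n)^{q/3}\le2^{-2q}$. Hence (B3) has probability at most $2^{-q}$.
\end{enumerate}

Suppose that the outputs are valid and that neither (B1) nor (B2) occurs. We show that (B3) occurs. By (P3), all players with the same label are in the same site. Call a menu \emph{popular} if more than $ds$ players use it. By (P1) and (P2), the $2qds$ players use at most $q$ menus, and each menu is used by at most $4ds$ players. So at least $q/3$ menus are popular.

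Let $S$ be popular. Its players do not fit in one site. So both $(S,1)$ and $(S,2)$ are in use, and their leaders $p$ and $p'$ are in different sites. If $S\notin\calS$, then the menu of the site of $p$ differs from $S$. Both have $d$ types, so it misses some $\sigma\in S$, and (P4) gives (B2). Hence every popular menu lies in $\calS\cap\calS'$, and (B3) occurs.
\end{proof}

\subsection{The Lower Bound without Doubling}

\begin{proof}[Proof of Theorem~\ref{thm:slack}]
In this proof let $t$ be any large integer and let $m=t^4$. By the pigeonhole principle there is a family $\mathcal F$ of at least $2^{m/2}$ subsets of $\{m,\dots,2m-1\}$, all with the same size and the same sum. A \emph{brush} of length $a$ is a path of $a$ nodes, each with $4t$ pendant leaves. For $A\in\mathcal F$, the tree $G_A$ has one brush of each length in $A$, joined end to end by paths of length $10t$. All these trees have the same number $n\in O(t^9)$ of nodes.

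There is one player per node, with an input of $n^3$ bits. Player $1$ must output some $A'\in\mathcal F$. The players must name distinct nodes of $G_{A'}$, and each must output the inputs of the players who name its neighbors in $G_{A'}$. An algorithm designed for $G_A$ does this in one round under every bijective placement. So $\OPT_1=1$.

Now run an oblivious algorithm with fixed coins for $t$ rounds, with $A$ and the inputs uniform. The global messages have $\tO(tn)$ bits in total. So with probability $1-o(1)$, no player outputs the input of a player more than $t$ hops away. In that case, valid outputs define a bijection from the nodes of $G_{A'}$ to those of $G_A$ that maps neighbors to nodes at most $t$ hops apart. We claim that this forces $A'=A$.

A path node of a brush and its $4t$ leaves are mapped into the ball of radius $t$ around the image of that node. Such a ball has at most $2t+1$ nodes unless it meets a brush. Hence the image is within $t$ hops of a brush of $G_A$. Adjacent path nodes lead to the same brush, since brushes are $10t$ hops apart. So each brush of $G_{A'}$ is mapped into the $2t$-neighborhood of one brush of $G_A$.

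If the latter has length $a$, this neighborhood has at most $(4t+1)a+4t$ nodes. So the brushes mapped into it have total length at most $a<2m$, and there is at most one of them. As $|A'|=|A|$, the brushes are matched one to one, and none is matched to a shorter one. The sums are equal, so $A'=A$.

However, for fixed inputs, the output of player $1$ is determined by the initial states and mailboxes of $O(t^2)$ nodes. These are described by $\tO(t^3)$ bits. So $A'=A$ with probability at most $2^{\tO(t^3)}/2^{m/2}=o(1)$. Thus more than $t\in\Omega(n^{1/9})$ rounds are needed.
\end{proof}

\appendix

\section{Basic Probabilistic Tools}\label{app:entropy}

\begin{proof}[Proof of Lemma~\ref{lem:entropy}]
It suffices to prove each statement conditioned on a fixed outcome $w\in E$ and then sum over $w$. We suppress this conditioning.

Part (a) is the inequality $H(X)-b\le H(X\mid Y)\le H(X)$. Part (b) is the chain rule for entropy.

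For (c), subadditivity of entropy shows that the deficiencies of the entries $X(y)$ sum to at most the deficiency of $X$. By independence, conditioning on $Y=y$ does not change the distribution of $X(y)$. Each typical $y$ has probability at most $2^{1-b}$, and deficiencies are nonnegative. Summing over the typical $y$ gives the claim.

For (d), let $X$ have $m$ bits and distribution $p$, and let $u=2^{-m}$. Then
\[
(m-H(X))\ln2=\sum_x\Big(p(x)\ln\frac{p(x)}{u}-p(x)+u\Big),
\]
and every term is nonnegative. The function $\ln a-1+1/a$ is increasing for $a\ge1$. So a term with $p(x)>2u$ is at least $(\ln2-\frac12)\,p(x)$. Since $\ln2/(\ln2-\frac12)<4$, these outcomes have total probability at most $4(m-H(X))$.
\end{proof}

\end{document}
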